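# Limits of Precomputed Estimation under Multiple Sources of Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the min-max estimator for a model with $K$ uncertain column blocks can be imitated by $M$ linear filters computed before the measurements arrive. The loss is the ratio of worst-case residuals, maximized over real full-rank models of all sizes. If the best filter output is selected, the loss has order $1+\sqrt{K/\log 2M}$, and for fixed $K$ it equals $1+(c_K+o(1))M^{-2/K}$ with a constant that we identify. If the outputs are combined with arbitrary data-dependent coefficients, the loss has order $1+\sqrt{K/\log^3 2M}$. A sufficiently large constant loss therefore takes $2^{\Theta(K)}$ filters in the first case and $2^{\Theta(K^{1/3})}$ in the second.

## 1. Introduction and problem formulation

Sayed and Chandrasekaran [1] studied estimation with bounded data uncertainties (BDU) when each column block of an $N\times n$ matrix $A=[A_1\ \cdots\ A_K]$ has its own perturbation, of norm at most $\eta_i>0$. They reduced the min-max problem to the minimization of

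$$J(x)=\|Ax-b\|+\sum_{i=1}^K\eta_i\|x_i\| . \tag{1}$$

Under the assumptions

$$\operatorname{rank}(A)=n,\qquad b\notin\mathcal R(A), \tag{2}$$

the minimizer $\hat x$ is unique. If none of its blocks vanishes, it is a regularized least-squares solution whose $K$ parameters satisfy coupled nonlinear equations.

In the applications of [1], one matrix $A$ serves thousands of vectors $b$, and these equations are solved anew for each. For $K=1$, a single SVD does most of the work in advance [2]. We ask how much can be done in advance for general $K$.

A *bank* is a list of $n\times N$ matrices $G_1,\dots,G_M$, which may depend on the model $(A,\eta)$ in any way but not on $b$. Write $\hat J=J(\hat x)$. The losses under *selection* and *combination* are

$$\rho_s(K,M)=\sup_{A,\eta}\ \inf_{\{G_j\}}\ \sup_b\ \min_j \frac{J(G_jb)}{\hat J},$$

$$\rho_c(K,M)=\sup_{A,\eta}\ \inf_{\{G_j\}}\ \sup_b\ \min_{x\in\operatorname{span}\{G_jb\}} \frac{J(x)}{\hat J}.$$

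The suprema range over all real data satisfying (2), with $K$ blocks of any sizes. We determine both losses up to absolute constants for all $K$ and $M$. The results are collected in Section 6.

The closest earlier results concern different questions. Mairal and Yu [3] approximate a lasso path by $O(\epsilon^{-1/2})$ pieces, and Blechschmidt, Giesen and Laue [4] treat several parameters. There $b$ is fixed and the penalty varies, whereas a bank must serve every $b$. Chin, Mądry, Miller and Peng [5] approximately minimize a sum of $K$ Euclidean norms by about $K^{1/3}$ weighted least-squares solves, but they choose the weights after seeing $b$. To our knowledge, neither trade-off above has been determined before. Borrowed techniques are credited where they are used.

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We write $\nu_K$ for the volume of the unit ball of $\mathbb R^K$.

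## 2. Banks of regularized solutions

Put $z_0(x)=Ax-b$ and $z_i(x)=\eta_ix_i$, so that $J=\sum_{i=0}^K\|z_i\|$. For a positive probability vector $p=(p_0,\dots,p_K)$, the minimizer of $\sum\|z_i\|^2/p_i$ is

$$x(p)=\big(A^TA+\operatorname{diag}\{\alpha_iI\}\big)^{-1}A^Tb,\qquad \alpha_i=\eta_i^2p_0/p_i . \tag{3}$$

A table of $M$ vectors $p$ thus defines a bank. The parameters of [1] correspond to the data-dependent shares $q_i=\|z_i(\hat x)\|/\hat J$.

**Lemma 1** *Let $\chi^2=\sum(q_i-p_i)^2/p_i$ and $m=\min q_i/p_i$. Then*

$$\frac{J(x(p))}{\hat J}\le\min\left\{\sqrt{1+\chi^2},\ \ 1+\frac{\chi^2}{4(1+m)}\right\}. \tag{4}$$

**Proof:** Scale $b$ so that $\hat J=1$, and let $t_i=\|z_i(x(p))\|$. Then

$$\Big(\sum t_i\Big)^2\le\sum t_i^2/p_i\le\sum q_i^2/p_i=1+\chi^2 .$$

For the second bound, optimality of $\hat x$ gives subgradients $u_i$ with $\|u_i\|\le1$, $z_i(\hat x)=q_iu_i$, and $\sum u_i^Tz_i(x)=1$ for every $x$. Put $a_i=u_i^Tz_i(x(p))\le t_i$ and $T=\sum t_i$. The normal equations for $x(p)$ give

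$$\sum\frac{t_i^2}{p_i}=\sum\frac{q_i}{p_i}a_i=m+\sum\Big(\frac{q_i}{p_i}-m\Big)a_i\le m(1-T)+\sum\frac{q_it_i}{p_i}.$$

Hence

$$-\frac{\chi^2}4\le\sum\frac{(t_i-p_i)(t_i-q_i)}{p_i}\le(1+m)(1-T).$$

◊

**Lemma 2** *The following tables exist and do not depend on the model.*

*(a) For $0<\epsilon\le1$, a table of size at most $(154/\epsilon)^{K/2}$ with selection loss at most $1+\epsilon$.*

*(b) For each integer $k\ge1$, a table of size at most $4^k$ with selection loss at most $\sqrt{2\lceil (K+1)/k\rceil}$.*

*(c) A table of size one with loss at most $\sqrt{K+1}$.*

**Proof:** (a) Define $h$ by $2(K+1)h^2=\epsilon$. Given $q$, put $l_i=\lfloor\sqrt{q_i}/h\rfloor$, $a_i=h(l_i+1)$ and $p_i=a_i^2/\|a\|^2$. Then

$$e:=\sum(a_i^2-q_i)^2/a_i^2\le4(K+1)h^2=2\epsilon,$$

and so

$$1+\chi^2=\|a\|^2(2+e-\|a\|^2)\le(1+e/2)^2\le(1+\epsilon)^2 .$$

It remains to count the vectors $l$. Since $\|hl\|\le1<\|h(l+\mathbf 1)\|$, no two of them differ by a nonzero multiple of $\mathbf 1$. Thus $l\mapsto l-(\min l_i)\mathbf 1$ is injective. Its values are nonnegative integer vectors with a zero entry and norm at most $1/h$. Comparing volumes, their number is at most

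$$(K+1)2^{-K}\nu_K(1/h+\sqrt K)^K .$$

Now use $\nu_K\le(2\pi \mathrm e/K)^{K/2}$ and $1/h+\sqrt K\le3\sqrt{K/\epsilon}$.

(b) Split the indices into $k$ groups of size at most $s=\lceil(K+1)/k\rceil$. Give each index of a group with total share $Q$ the weight $w_i=\lfloor kQ\rfloor+1$. At most $\binom{2k}k\le4^k$ weight vectors occur. For $p$ proportional to $w$,

$$1+\chi^2=\Big(\sum w_i\Big)\Big(\sum q_i^2/w_i\Big)\le 2ks\cdot\frac1k=2s .$$

(c) Take $p$ uniform. ◊

## 3. Lower bounds for selection

We now allow arbitrary filters. The first example is a width estimate for a union of subspaces, in the spirit of [6]. It uses Kashin's theorem [7]: there is an absolute $c_0\in(0,1]$ such that every $\mathbb R^K$ has a subspace $Y$ of dimension at least $K/2$ on which $\|y\|_1\ge c_0\sqrt K\|y\|$.

**Lemma 3** *We have $\rho_s(K,M)\ge c\sqrt{K/\log2M}$, already for a $2K\times K$ model with one column per block.*

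**Proof:** Let $P$ be the orthogonal projector onto $Y^\perp$. Take

$$A=\operatorname{col}\{\sqrt KP,\ I\},\qquad \eta_i=1,\qquad b=\operatorname{col}\{\sqrt KP\xi,\ 0\},$$

with $\xi$ to be chosen. Then $\hat J\le J(\xi)\le2\|\xi\|_1$. For any $x$, with $h=x-\xi$,

$$J(x)+J(\xi)\ge\sqrt K\|Ph\|+\|h\|_1\ge\tfrac12c_0\sqrt K\|h\| . \tag{5}$$

The last step holds because the middle expression dominates both $\sqrt K\|Ph\|$ and $\|(I-P)h\|_1$.

As $\xi$ varies, $G_jb$ stays in a subspace of dimension at most $K/2$. Let $\Pi_j$ project onto its orthogonal complement. Then $\|G_jb-\xi\|\ge\|\Pi_j\xi\|$ and $\operatorname{tr}\Pi_j\ge K/2$.

Let $k=8\log2M$. We may assume $k\le K$, since $\rho_s\ge1$. Include each index in a set $S$ independently with probability $k/K$, and let $\xi$ be standard Gaussian on $S$ and zero elsewhere. For $\mu\in[0,1]$ we have $1+3\mu\ge4^\mu$ and $1-2^{-\mu}\ge\mu/2$. Writing $\Pi_S$ for the principal submatrix of $\Pi=\Pi_j$, we obtain

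$$\mathbb E\,\mathrm e^{-\frac32\|\Pi\xi\|^2}=\mathbb E\det(I+3\Pi_S)^{-1/2}\le\mathbb E\,2^{-\operatorname{tr}\Pi_S}\le\prod_i\Big(1-\frac{k\Pi_{ii}}{2K}\Big)\le \mathrm e^{-k/4}.$$

So $\|\Pi_j\xi\|^2\le k/12$ has probability at most $\mathrm e^{-k/8}=1/(2M)$. By Markov's inequality, $\|\xi\|_1>2k$ has probability below $0.4$. Some $\xi$ avoids all these events, and (5) then gives

$$\min_jJ(G_jb)\ge c\sqrt{Kk}-4k,\qquad\hat J\le4k .$$

If the first bound is positive, then $b\ne0$, and hence $b\notin\mathcal R(A)$. In all cases, therefore, $2\rho_s\ge\rho_s+1\ge(c/4)\sqrt{K/k}$. ◊

The second example hides the shares $q$ from every filter. It leads to a divergence of the type studied in [8], defined for probability vectors by

$$\Delta(p,q)=\sum_{i=0}^K\sqrt{\frac{p_i^2+q_i^2}2}-1=\sum_{i=0}^K\phi_i\,(\sqrt{p_i}-\sqrt{q_i})^2, \tag{6}$$

$$\phi_i=\frac{(\sqrt{p_i}+\sqrt{q_i})^2}{\sqrt{8(p_i^2+q_i^2)}+2(p_i+q_i)} .$$

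Terms with $p_i=q_i=0$ are omitted. We always have $\phi_i\ge1/5$, and $\phi_i\to1/2$ as $p_i/q_i\to1$.

**Lemma 4** *With $p^1,\dots,p^M$ and $q$ ranging over probability vectors,*

$$\rho_s(K,M)-1\ \ge\ \inf_{\{p^j\}}\max_q\min_j\Delta(p^j,q)\ \ge\ \tfrac1{20}M^{-2/K}.$$

**Proof:** Let $x_i=(y_i,v_i)\in\mathbb R\times\mathbb R^d$, $\eta_i=1$ and $L>\sqrt K$. Define

$$Ax=\operatorname{col}\Big\{\sum_{i=1}^Ky_i,\ Lv_1,\dots,Lv_K,\ \frac{y_1}L,\dots,\frac{y_K}L,\ 0_d\Big\},$$

$$b=\operatorname{col}\{1,\ L\beta_1,\dots,L\beta_K,\ 0,\dots,0,\ \beta_0\}. \tag{7}$$

These data satisfy (2). Write $y_0=1-\sum_{i\ge1}y_i$.

Take $d=KM+1$. The $y$-entries of the outputs $G_jb$ are $KM$ linear functionals of $b$. For each $i=0,\dots,K$, choose a unit vector $g_i$ that all of them annihilate when it is placed in the position of $\beta_i$. Set $\beta_i=q_ig_i$. Filter $j$ then returns a vector $y^j=(y_0^j,\dots,y_K^j)$ that does not depend on $q$.

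For any $x$, put $e^2=\sum_{i\ge1}\|v_i-\beta_i\|^2$. By Cauchy–Schwarz,

$$\|Ax-b\|\ge\sqrt{1-K/L^2}\sqrt{y_0^2+q_0^2}+\sqrt K\,e,$$

$$\sum_{i\ge1}\|x_i\|\ge\sum_{i\ge1}\sqrt{y_i^2+q_i^2}-\sqrt K\,e .$$

Let $p^j_i=|y_i^j|/\|y^j\|_1\le|y_i^j|$. Adding the two inequalities gives

$$J(G_jb)\ge\sqrt{2(1-K/L^2)}\,\big(1+\Delta(p^j,q)\big).$$

The choice $y_i=q_i$, $v_i=\beta_i$ shows that $\hat J\le\sqrt2+1/L$. Letting $L\to\infty$ proves the first inequality.

The vectors $\sqrt q$ fill the nonnegative part of the unit sphere of $\mathbb R^{K+1}$. Deleting one coordinate maps this part onto a set of volume $2^{-K}\nu_K$. If $M$ balls of radius $r$ cover it, then $Mr^K\ge2^{-K}$. The second inequality now follows from $\phi_i\ge1/5$. ◊

The blocks in this example grow with $M$. The exponent $2/K$ does not rely on that growth.

**Lemma 5** *Fix $K$ and take the single model (7) with $d=K+2$ and $L=4K$. Every bank of size $M$ has selection loss at least $1+c'_KM^{-2/K}$ on it, where $c'_K>0$.*

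**Proof:** Constants here depend on $K$. Restrict $b$ to the compact set where all $t_i=\|\beta_i\|^2$ lie in $[1,4]$, and let $r=b-A\hat x$. If $\hat x_i=0$, optimality would give

$$L^2\le\|A_i^Tr\|\le\|r\|\le\|b\|<L^2 .$$

Hence $A_i^Tr=\alpha_i\hat x_i$ with $\alpha_i=\|r\|/\|\hat x_i\|$, that is,

$$\hat y_0=(\alpha_i+L^{-2})\hat y_i,\qquad\beta_i=(1+\alpha_i/L^2)\hat v_i .$$

In particular, all $\hat y_i$ are positive. From $(\hat y,\|r\|)$ we recover in turn $\alpha_i$, then $\|\hat v_i\|^2=\|r\|^2/\alpha_i^2-\hat y_i^2$, then $t_1,\dots,t_K$, and finally $t_0$ from the expression for $\|r\|^2$. These formulas are rational with nonvanishing denominators, so they are Lipschitz on the compact set of attained values. Consequently, the $t$ for which $\hat y$ lies within $\delta$ of a given point have volume $O(\delta^K)$.

Since $b$ has distance at least $1$ from $\mathcal R(A)$, the cost $J$ is strongly convex on bounded sets, uniformly in $b$. For $\epsilon\le1$, the inequality $J(Gb)\le(1+\epsilon)\hat J$ therefore forces $\|Gb-\hat x\|=O(\sqrt\epsilon)$.

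Given $G$, split each $\beta_i$ orthogonally into $K$ coordinates and two further coordinates that do not affect the $y$-entries of $Gb$. With the former fixed, area in the latter pushes forward to at most $\pi\,dt_i$. By Fubini's theorem, $G$ achieves loss $1+\epsilon$ on a set of $(\beta_0,\dots,\beta_K)$ of volume $O(\epsilon^{K/2})$. The $M$ such sets must cover a fixed positive volume. ◊

## 4. A lower bound for combination

To defeat combinations, we force a good estimate to follow one of $2^k$ paths through each of many binary trees, without revealing the path to any filter.

**Lemma 6** *Let $k\ge1$ and $B\ge2$ be integers with $kB\le K$. Then*

$$\rho_c(K,M)\ge\frac1k\sqrt{\frac{B-1}2}\,\Big(1-\frac M{2^k}\Big).$$

**Proof:** *The model.* A *box* is a set $Q=Q_1\times\dots\times Q_k$, where each $Q_\ell$ is a two-element subset of $\{1,\dots,B\}$. Attach to $Q$ the binary tree whose vertices at depth $\ell$ are the elements of $Q_1\times\dots\times Q_\ell$. Its leaves are the points of $Q$.

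Every non-root vertex $v=(a_1,\dots,a_\ell)$ carries an unknown $x_{Q,v}\in\mathbb R^d$, where $d=2^{k+1}M\binom B2^k$. Assign this unknown to the block $x_{(\ell,a_\ell)}$. This uses $kB$ blocks. Each remaining block receives one scalar unknown that belongs to no tree.

For a non-leaf vertex $v$, define

$$(Hx)_{Q,v}=\sum_{v'\text{ child of }v}x_{Q,v'}-x_{Q,v},$$

omitting the last term at the root. Let $A=\operatorname{col}\{\sqrt KH,\ \epsilon I\}$ with $\epsilon>0$, and let all $\eta_i=1$.

*Decoupling the trees.* Fix a bank. For a leaf $v$ of $Q$, let $\Gamma_{j,Q,v,Q'}$ be the $d\times d$ submatrix of $G_j$ that maps the root entry of $Q'$ in $b$ to $x_{Q,v}$. Choose unit vectors $g_Q$ one at a time so that

$$g_Q^T\,\Gamma_{j,Q,v,Q'}\,g_{Q'}=0\qquad\text{for all }j,\ v\text{ and }Q\ne Q' . \tag{8}$$

This is possible because each new vector faces fewer than $d$ homogeneous linear constraints.

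*The measurements.* A point $s\in\{1,\dots,B\}^k$ lies in $(B-1)^k$ boxes. Let $\beta=(B-1)^{-k/2}$, and let $f_s$ equal $\beta g_Q$ at the root of each $Q\ni s$ and zero elsewhere. Put $b_s=\operatorname{col}\{\sqrt Kf_s,0\}$, which is not in $\mathcal R(A)$.

Placing $\beta g_Q$ along the path to the leaf $s$ in each of these trees solves $Hx=f_s$. This solution has $k$ nonzero blocks, each of norm one, so

$$\hat J\le k+\epsilon\sqrt k . \tag{9}$$

Now let $x\in\operatorname{span}\{G_jb_s\}$ and $Q\ni s$. Collect the numbers $g_Q^Tx_{Q,v}/\beta$ at depth $\ell$ into a vector $u_{Q,\ell}$, and put $u_{Q,0}=1$. By (8), the leaf vector $u_{Q,k}$ lies in a subspace $U_Q\subset\mathbb R^Q$ that has dimension at most $M$ and does not depend on $s$.

*The cost of missing the leaf.* Let $u'_{Q,\ell}$ be the half of $u_{Q,\ell}$ on the vertices with $a_\ell\ne s_\ell$. Let $r_{Q,\ell}$ collect the numbers $g_Q^T(Hx-f_s)_{Q,v}/\beta$ at depth $\ell-1$. Listing first the vertices with $a_\ell=s_\ell$, we have

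$$u_{Q,\ell}=(u_{Q,\ell-1},0)+(-u'_{Q,\ell},u'_{Q,\ell})+(r_{Q,\ell},0).$$

With $e_s$ the unit vector of the leaf $s$, induction on $\ell$ gives

$$\operatorname{dist}(e_s,U_Q)\le\|u_{Q,k}-e_s\|\le\sum_{\ell=1}^k\big(\sqrt2\,\|u'_{Q,\ell}\|+\|r_{Q,\ell}\|\big). \tag{10}$$

Average (10) over the boxes $Q\ni s$, each with weight $\beta^2$. For fixed $\ell$ and $a\ne s_\ell$, the boxes with $Q_\ell=\{s_\ell,a\}$ have total weight $1/(B-1)$. By Cauchy–Schwarz,

$$\sum_{Q\ni s:\ Q_\ell=\{s_\ell,a\}}\beta^2\|u'_{Q,\ell}\|\le\frac{\|x_{(\ell,a)}\|}{\sqrt{B-1}},$$

$$\sum_\ell\sum_{Q\ni s}\beta^2\|r_{Q,\ell}\|\le\sqrt k\,\|Hx-f_s\|\le\frac{\|Ax-b_s\|}{\sqrt{B-1}} .$$

Therefore

$$J(x)\ge\sqrt{\frac{B-1}2}\ \sum_{Q\ni s}\beta^2\operatorname{dist}(e_s,U_Q). \tag{11}$$

For a fixed box, the $2^k$ vectors $e_s$ form an orthonormal basis of $\mathbb R^Q$. Their distances from $U_Q$ are at most one and have mean square at least $1-M/2^k$. Their mean is thus also at least $1-M/2^k$. Averaging over all pairs $s\in Q$ yields an $s$ for which the sum in (11) is at least this large. Divide by (9) and let $\epsilon\to0$. ◊

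## 5. A matching bank

We expand a weighted least-squares solution as a polynomial in the weights and store its matrix coefficients. Balancing enumeration against polynomial degree is the idea behind the exponent $1/3$ in [9]. A direct expansion loses a logarithmic factor, because there are too many variables.

To avoid that loss, we let the weights be analytic functions whose low-order Taylor coefficients carry only coarse information. This step was suggested by the hierarchical and multirate methods of [10, 11]. The functions come from Schur's lattice recursion [12].

**Lemma 7** *Let $k=4^D$ with $D\ge1$ an integer. Every model has a bank of at most $2^{20k}$ filters with combination loss at most $C\sqrt{\lceil(K+1)/k^3\rceil}$.*

**Proof:** Split the $K+1$ terms of (1) into $k^3$ bundles, possibly empty, of at most $s=\lceil(K+1)/k^3\rceil$ terms each. Stack the vectors of bundle $i$ into $Z_i(x)=E_ix-F_ib$, and let $\Phi(x)=\sum_i\|Z_i(x)\|$. Since $\Phi\le J\le\sqrt s\,\Phi$, it suffices to find a combination $\bar x$ with $\Phi(\bar x)\le C\Phi(\hat x)$. In this proof, $q_i=\|Z_i(\hat x)\|/\Phi(\hat x)$.

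*A hierarchy of weights.* Form nested partitions of the bundles at levels $j=0,\dots,D$, where level $j$ has $k16^j$ groups of $16^{D-j}$ bundles each. If the level-$0$ group of $i$ has total share $Q$, put $p_{i,0}=(\lfloor kQ\rfloor+1)/k^3$. As in Lemma 2(b), at most $4^k$ vectors $(p_{i,0})$ occur. For $1\le j<D$, let $p_{i,j}$ be the mean of $q$ over the level-$j$ group of $i$. Define

$$w_{i,j}=\sum_{l=0}^j4^{-l}p_{i,l},\qquad w_i=w_{i,D-1}+q_i .$$

Then $w_i\ge q_i$ and $\sum_iw_i\le2+\frac13+1<4$.

For $j<D$, the total share of the level-$j$ group of $i$ is at most $k^216^{-j}p_{i,j}\le k^24^{-j}w_{i,j}$. This total bounds $q_i$ and every $p_{i,l}$ with $l>j$. Hence $w_i-w_{i,j}\le\frac43k^24^{-j}w_{i,j}$, and so

$$w_{i,j}\le w_i\le\sigma_j^2w_{i,j},\qquad\sigma_j=2k\,2^{-j}.$$

The numbers $\zeta_{i,j}=1/(\sigma_jw_{i,j})$ are constant on level-$j$ groups and satisfy

$$\sigma_j^{-1}\le\zeta_{i,j}w_i\le\sigma_j,\qquad\sum_j\sigma_j\le4k . \tag{12}$$

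*Analytic weights.* For $|\lambda|<1$, put $R_{i,D}(\lambda)=1/w_i$. For $j=D-1,\dots,0$, define $R_{i,j}$ by

$$\frac{R_{i,j}-\zeta_{i,j}}{R_{i,j}+\zeta_{i,j}}=\lambda\,\frac{R_{i,j+1}-\zeta_{i,j}}{R_{i,j+1}+\zeta_{i,j}} . \tag{13}$$

By induction, each $R_{i,j}$ is analytic in the unit disc, with positive real part and real Taylor coefficients. Moreover, $R_{i,j}(0)=\zeta_{i,j}$, and $R_{i,j}$ modulo $\lambda^{t+1}$ is determined by $\zeta_{i,j}$ and by $R_{i,j+1}$ modulo $\lambda^t$. Writing $R_i=R_{i,0}$, we conclude:

$$\text{the coefficient of }\lambda^t\text{ in }R_i\text{ is constant on groups of level }\min(t,D). \tag{14}$$

With $\tau=(1-\lambda)/(1+\lambda)$, equation (13) becomes

$$\frac{R_{i,j}}{R_{i,j+1}}=\frac{1+\tau\,\zeta_{i,j}/R_{i,j+1}}{1+\tau\,R_{i,j+1}/\zeta_{i,j}} .$$

Evaluate at $\lambda_0=(16k-1)/(16k+1)$, where $\tau=1/(16k)$. As long as $w_iR_{i,j+1}\in[\frac12,2]$, (12) shows that the logarithm of this ratio is at most $2\tau\sigma_j$ in absolute value. These bounds sum to at most $\frac12<\log2$. Downward induction gives

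$$\tfrac12\le w_iR_i(\lambda_0)\le2 . \tag{15}$$

*The bank.* Let $x(\lambda)=\sum_{t\ge0}x^{(t)}\lambda^t$ solve

$$\sum_iR_i(\lambda)E_i^T\big(E_ix(\lambda)-F_ib\big)=0 . \tag{16}$$

The coefficient matrix has positive definite Hermitian part, so $x(\lambda)$ is analytic in the disc.

Fix one of the at most $4^k$ choices of $(p_{i,0})$. This fixes every $R_i(0)$. By (14), the coefficients of order $u\ge1$ of all the $R_i$ are described by at most $k16^u$ real variables. Give these variables weight $u$.

Comparing powers of $\lambda$ in (16) shows inductively that $x^{(t)}$ is a sum of monomials of total weight $t$ in these variables, each multiplied by a vector $Gb$. The matrix $G$ depends only on the model, the monomial and the fixed choice. Store these matrices for all $t\le3k$ and all choices.

The generating function of the monomials by weight is dominated by $\prod_{u\ge1}(1-y^u)^{-k16^u}$. Taking $y=1/32$ bounds the size of the bank by

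$$4^k\,32^{3k}\prod_{u\ge1}(1-32^{-u})^{-k16^u}\le4^k\,32^{3k}\mathrm e^{2k}\le2^{20k}.$$

For every $b$, the span of the outputs contains $x^{(0)},\dots,x^{(3k)}$.

*The combination.* Let $\lambda=\lambda_0\mathrm e^{\mathrm i\omega}$ with $|\omega|\le\pi$. Put

$$\delta=\frac{|\lambda-\lambda_0|}{|1-\lambda_0\lambda|},\qquad h=\frac{1+\delta}{1-\delta}\le\frac4{1-\delta^2}=\frac{4|1-\lambda_0\lambda|^2}{(1-\lambda_0^2)^2}\le4(1+81k^2\omega^2).$$

By the Schwarz–Pick lemma, $|R_i(\lambda)-R_i(\lambda_0)|\le\delta|R_i(\lambda)+R_i(\lambda_0)|$. Hence

$$\operatorname{Re}R_i(\lambda)\ge R_i(\lambda_0)/h,\qquad|R_i(\lambda)|\le hR_i(\lambda_0).$$

Write $Z_i=Z_i(x(\lambda))$, $\hat Z_i=Z_i(\hat x)$ and $\|Z\|_R^2=\sum R_i(\lambda_0)\|Z_i\|^2$. Multiplying (16) on the left by $(x(\lambda)-\hat x)^*$ gives

$$\sum R_i(\lambda)\|Z_i\|^2=\sum R_i(\lambda)\hat Z_i^TZ_i .$$

Taking real parts and applying Cauchy–Schwarz, we get $\|Z\|_R\le h^2\|\hat Z\|_R$. By (15), $\sum1/R_i(\lambda_0)\le8$ and $\|\hat Z\|_R^2\le2\Phi(\hat x)^2$. Thus

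$$\Phi(x(\lambda))\le\sqrt8\,\|Z\|_R\le4h^2\Phi(\hat x)\le C(1+k|\omega|)^4\,\Phi(\hat x). \tag{17}$$

Let $\mathcal K$ be the Jackson-type probability density on $[-\pi,\pi]$ proportional to $(\sin(k\omega/2)/\sin(\omega/2))^6$. It is an even trigonometric polynomial of degree $3(k-1)$. The ratio of sines is at most $\min(k,\pi/|\omega|)$ in modulus, and at least $2k/\pi$ for $|\omega|\le\pi/k$. Hence $\mathcal K(\omega)\le Ck(1+k|\omega|)^{-6}$.

The vector

$$\bar x=\int_{-\pi}^{\pi}x(\lambda_0\mathrm e^{\mathrm i\omega})\,\mathcal K(\omega)\,d\omega$$

is a real combination of $x^{(0)},\dots,x^{(3k)}$. Convexity of $\Phi$ and (17) give $\Phi(\bar x)\le C\Phi(\hat x)$. ◊

## 6. Statement of the trade-offs

Let $\vartheta_K$ be the least density of a covering of $\mathbb R^K$ by equal balls. We use the following covering theorem [13]. If a Jordan measurable subset of the $K$-dimensional unit sphere has area $V>0$, then the least number of balls of radius $r$ on the sphere that cover it is asymptotic to $\vartheta_KV/(\nu_Kr^K)$ as $r\to0$. Geodesic and Euclidean radii are interchangeable in this limit.

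**Theorem 1** *For real data satisfying (2), with unrestricted block sizes, the following hold.*

I. *For all $K,M\ge1$,*
$$\rho_s(K,M)-1\ \asymp\ M^{-2/K}\left(1+\sqrt{\frac K{\log2M}}\right).$$

II. *For each fixed $K$,*
$$\lim_{M\to\infty}M^{2/K}\big(\rho_s(K,M)-1\big)=c_K:=\frac12\left(\frac{\vartheta_K(K+1)\nu_{K+1}}{2^{K+1}\nu_K}\right)^{2/K}.$$
*In particular, $c_1=\pi^2/32$ and $c_2=\pi/(6\sqrt3)$.*

III. *For all $K,M\ge1$,*
$$\rho_c(K,M)\ \asymp\ 1+\sqrt{\frac K{\log^32M}},\qquad\text{and}\qquad\rho_c(K,M)\ge\sqrt{\frac K{24\lceil\log_22M\rceil^3}} .$$

*The upper bounds in I and II are attained by filters (3) from a table that depends only on $K$ and $M$.*

**Proof:** I. Lemma 2(b,c) gives $\rho_s\le C(1+\sqrt{K/\log2M})$. This proves the upper bound when $M<154^{K/2}$, and Lemma 2(a) proves it otherwise.

If $\log2M>K$, the lower bound is Lemma 4. If $\log2M\le K$, Lemma 4 gives $\rho_s-1\ge \mathrm e^{-2}/20$. Then $\rho_s-1\ge c\rho_s$, and Lemma 3 applies.

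II. Let $S_\gamma$ be the part of the unit sphere of $\mathbb R^{K+1}$ on which all coordinates are at least $\gamma$, and put $\Lambda_\gamma=\vartheta_K\operatorname{area}(S_\gamma)/\nu_K$. Then $c_K=\frac12\Lambda_0^{2/K}$. Fix a small $\gamma>0$.

For the upper bound, cover $S_\gamma$ by $(\Lambda_\gamma+o(1))r^{-K}$ balls of radius $r$, with centers $\sqrt p$. For $\sqrt q\in S_\gamma$ and a nearest center, $p_i/q_i\to1$ uniformly as $r\to0$. Thus $m\to1$ and $\chi^2\le(4+o(1))r^2$, and (4) bounds the loss by $1+(\frac12+o(1))r^2$.

On $S_0\setminus S_\gamma$, use the grid of Lemma 2(a) with $\epsilon=r^2/2$. For $h\le\gamma$, the cubes of side $h$ that meet this set lie in a region of volume $O_K(\gamma h)$. They therefore number $O_K(\gamma r^{-K})$. Let $r\to0$ and then $\gamma\to0$.

For the lower bound, put $r=(\Lambda_\gamma/M)^{1/K}$. Given any $p^1,\dots,p^M$, some $\sqrt q\in S_\gamma$ has distance at least $(1-o(1))r$ from every $\sqrt{p^j}$. If that distance exceeds $2r$, then (6) gives $\Delta(p^j,q)\ge4r^2/5$. Otherwise $p^j_i/q_i\to1$ uniformly, and $\Delta(p^j,q)\ge(\frac12-o(1))r^2$. Apply Lemma 4 and let $\gamma\to0$. The two stated values follow from the classical densities $\vartheta_1=1$ and $\vartheta_2=2\pi/\sqrt{27}$.

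III. Let $k=\lceil\log_22M\rceil$. If $K<2k$, the explicit lower bound is less than one. Otherwise apply Lemma 6 with $B=\lfloor K/k\rfloor$, for which $B-1\ge K/(3k)$. Together with $\rho_c\ge1$, this gives the lower bounds.

If $M\ge2^{80}$, apply Lemma 7 with the largest $k=4^D$ such that $2^{20k}\le M$. This $k$ exceeds $(\log_2M)/80$. For smaller $M$, use Lemma 2(c). ◊

We have not optimized the absolute constants. The examples behind the sharp constant in II and the lower bound in III have dimensions that grow with $M$. Those two lower bounds are not claimed for a fixed block size.

## 7. Two applications

The first application is to parameter-choice rules. Cross-validation over a preset grid, like any rule that picks one of $M$ preset linear estimators, is a selection. By part I, such a rule needs $2^{\Omega(K)}$ candidates to guarantee a constant multiple of the BDU cost on every model, however well the candidates are tailored to $A$.

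For few sources the picture is favorable. In the two-emitter array of [1], a fixed table of $M$ regularized filters guarantees a loss of at most $1+(\pi/(6\sqrt3)+o(1))/M$, and no nonlinear equation has to be solved. By part II, no bank improves this constant over all two-block models.

The second application is to iterations that reuse a factorization. Suppose a method stores $F$ matrices computed from $(A,\eta)$ in any way, where $F$ depends only on $K$. It starts from $b$. In each of $T$ rounds, it multiplies available vectors by stored matrices and forms linear combinations with arbitrary data-dependent coefficients. If the block selectors are among the stored matrices, this covers blockwise shrinkage. It therefore covers proximal-gradient methods, and splitting methods with cached inverses, started at zero.

The result lies in the span of at most $(F+1)^T$ fixed matrix products applied to $b$. By part III, a guarantee $J(x)\le\rho\hat J$ on every model requires

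$$T\ \ge\ \frac{\big(K/(24\rho^2)\big)^{1/3}-2}{\log_2(F+1)} .$$

With polynomially many stored matrices, a constant loss thus needs $\Omega(K^{1/3}/\log K)$ rounds in the worst case, whichever preconditioners are stored.
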